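\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\wass}{\mathsf{W}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\scrX}{\mathscr{X}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\textbf{\Large A Short Proof of the Exponential Tilting Theorem for\\ Wasserstein Robust Quickest Change Detection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

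\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
The problem of minimizing the Kullback-Leibler divergence from a known distribution over a Wasserstein ball centered at an empirical measure is considered. Xie, Liang, and Veeravalli showed that the minimizer, which is least favorable for robust change detection, is an exponential tilting whose parameters solve a finite-dimensional concave program. A short proof of this theorem is given. The program is rewritten as the minimization of an exponential moment over a cone. A single first-order inequality is then shown to yield both the feasibility and the optimality of the tilted distribution. The proof covers every metric and every order $s\geq 1$. It needs no Lagrange duality in function space, no prior existence theorem for the minimizer, and no differentiability of the program. The radii for which the program has a solution are also identified, and the asymptotic minimax robustness of the associated Cumulative Sum (CuSum) test is recovered.
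}

\section{Introduction}\label{sec:intro}

In quickest change detection (QCD), an observer watches a data stream and must stop soon after its distribution changes, subject to a limit on false alarms. When the pre-change distribution $Q$ and the post-change distribution $P$ are both known, the CuSum test of \citet{page} is asymptotically optimal, and its delay is inversely proportional to the Kullback-Leibler (KL) divergence $\KL(P\|Q)$ \citep{lorden}. When $P$ is only known to lie in a convex set, the test is tuned to the member of the set that minimizes this divergence, called the \emph{least favorable distribution} (LFD) \citep{molloy}.

\citet{xlv} take this set to be a Wasserstein ball around the empirical distribution of some training data. Their main result (Theorem~3.1 there) expresses the LFD as an explicit exponential tilting of $Q$. Their proof applies infinite-dimensional Lagrange duality twice, first to the radius constraint and then to the marginal constraints of a coupling. It then minimizes the Lagrangian under the integral sign, using a separate Karush-Kuhn-Tucker lemma.

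The closest earlier result is due to \citet{vv}. They obtain the same form of density for order $s=1$, a compact domain, and a continuous positive reference density, assuming that the boundaries between weighted Voronoi cells are null sets. They describe the ball by moment inequalities, as we will. Their proof then combines Lagrange duality with a measure-valued multiplier, the existence theorem of \citet{csiszar}, and the uniqueness of the Kantorovich potential.

A related line of work treats the transport cost as a penalty instead of a constraint \citep{dm,baptista}. For a two-marginal problem of this kind with quadratic cost, \citet{jxz} start from a dual optimizer and verify that it produces the primal one. Their verification differentiates the dual objective, which again relies on cell boundaries being null. This property can fail in the setting of \citet{xlv}; see Example~\ref{ex:ties}.

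In this paper, we also start from a dual optimizer, and the ingredients we use are classical. Constructing a measure by minimizing an exponential moment is the idea behind the Esscher transform argument of \citet{rogers} and the conic duality for information projections of \citet{bd}. Our Lemma~\ref{lem:ball} is a form of semi-discrete Kantorovich duality (compare \citealp[Theorem~1.1]{vv}), which we prove by the usual subgradient argument. The final comparison of divergences is the Pythagorean argument of \citet{csiszar}. What shortens the proof is the observation that the ball and the dual objective are described by \emph{the same} family of functions, and that this family is convex and positively homogeneous in its parameter.

The paper contains the following results.
\begin{enumerate}
\item We prove the tilting theorem of \citet{xlv} in full generality. The same argument gives existence and uniqueness of the LFD, strong duality, and the drift inequality needed for detection. Beyond basic integration and the positivity of the KL divergence, it uses only the existence of a subgradient of a finite convex function at the center of a simplex.
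\item The theorem refers to optimizers of the dual program. We show that they exist for all radii above an explicit threshold, which is zero when the training data lie in the support of $Q$.
\item We deduce the minimax theorem of \citet[Theorem~5.1]{xlv} by standard sequential arguments, with a non-asymptotic delay bound that is uniform over the uncertainty set.
\end{enumerate}

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:single} contains the entire proof of the tilting theorem. Section~\ref{sec:radius} treats the radius, Section~\ref{sec:multi} gives the consequences for detection, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}

Let $\scrX$ be a measurable space with a measurable metric $c$. The known pre-change distribution $Q$ has density $q$ with respect to a measure $\mu$. In \citet{xlv}, $\mu$ is Lebesgue measure, but any dominating measure will do. We write $\E^P$ for expectation under $P$. As usual, $\KL(P\|Q)=\E^P[\log(dP/dQ)]$ if $P\ll Q$, and $\KL(P\|Q)=\infty$ otherwise. This quantity is nonnegative and vanishes only when $P=Q$.

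The observations $X_1,X_2,\ldots$ are independent and generate a filtration $(\cF_k)$. Under $\E_\nu^P$ they have law $Q$ before time $\nu$ and law $P$ from then on. Under $\E_\infty$ they all have law $Q$. Let $\cC(\gamma)$ be the class of stopping times $\tau$ with $\E_\infty[\tau]\geq\gamma$, and let
\[
\WADD^P(\tau)=\sup_{\nu\geq1}\ \esssup\ \E_\nu^P\big[(\tau-\nu+1)^+\mid\cF_{\nu-1}\big].
\]
Given an uncertainty set $\calP$, the robust QCD problem is to minimize $\sup_{P\in\calP}\WADD^P(\tau)$ over $\tau\in\cC(\gamma)$. The LFD of $\calP$ is the solution of
\begin{equation}\label{eq:primal}
\min_{P\in\calP}\ \KL(P\|Q).
\end{equation}

\section{Least Favorable Distribution: Single Uncertainty Set}\label{sec:single}

We first describe the Wasserstein ball by linear inequalities. We then check that the tilted distribution satisfies all of them, with equality in the one that defines the tilting.

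\subsection{The Wasserstein Ball as a Family of Linear Constraints}

Fix training data $\omega_1,\ldots,\omega_n\in\scrX$, an order $s\geq1$, and a radius $r\geq0$. With $\widehat P=\frac1n\sum_i\delta_{\omega_i}$, the uncertainty set is
\[
\calP=\{P:\ \wass_s(P,\widehat P)\leq r\},
\]
where $\wass_s^s(P,\widehat P)$ is the infimum of $\E[c^s(X,Y)]$ over all joint laws with $X\sim P$ and $Y\sim\widehat P$. By the triangle inequality, every member of $\calP$ has a finite moment of order $s$.

Write $c_i(x)=c^s(x,\omega_i)$, and $\bar u=\frac1n\sum_iu_i$ for $u\in\R^n$. For $\theta=(\lambda,u)$ in the cone $\Theta=[0,\infty)\times\R^n$, define
\begin{equation}\label{eq:g}
g_\theta(x)=\max_{1\leq i\leq n}\big\{u_i-\bar u+\lambda\,(r^s-c_i(x))\big\}.
\end{equation}
As a function of $\theta$, this is a maximum of linear forms, so it is convex and positively homogeneous. As a function of $x$, it is bounded above, so $\E^P[g_\theta]\in[-\infty,\infty)$ is defined for every $P$.

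\begin{lemma}\label{lem:ball}
A distribution $P$ belongs to $\calP$ if and only if $\E^P[g_\theta]\geq0$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
For a probability vector $a$ on $\{1,\ldots,n\}$, let $T(a)$ be the infimum of $\E[c_J(X)]$ over all joint laws with $X\sim P$ and $J\sim a$. At the uniform vector $a^\circ$ we have $T(a^\circ)=\wass_s^s(P,\widehat P)$.

Suppose that $T(a^\circ)\leq r^s$. For any pair $(X,J)$ of finite cost with $X\sim P$ and $J$ uniform, choosing $i=J$ in \eqref{eq:g} gives $\E^P[g_\theta]\geq\lambda(r^s-\E[c_J(X)])$. Optimizing over the pair gives $\E^P[g_\theta]\geq0$.

Conversely, suppose that all the inequalities hold. The one for $\theta=(1,0)$ says that $\E^P[\min_ic_i]\leq r^s$. By the triangle inequality, every $c_i$ is then $P$-integrable, so $T$ is finite. Mixing joint laws shows that $T$ is convex. Since $a^\circ$ is in the relative interior of the simplex, $T$ has a subgradient $u\in\R^n$ there \citep[Theorem~23.4]{rockafellar}, that is,
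\[
T(a^\circ)\leq T(a)-\sum_{i=1}^n a_iu_i+\bar u\qquad\text{for every probability vector }a.
\]
Let $X\sim P$, let $J$ be the first index minimizing $c_i(X)-u_i$, and let $a$ be the law of $J$. Then
\[
T(a^\circ)\leq\E[c_J(X)-u_J]+\bar u=r^s-\E^P[g_{(1,u)}]\leq r^s.\qedhere
\]
\end{proof}

\subsection{The Exponential Tilting Theorem}

In the notation of \citet{xlv}, let
\[
C_{\lambda,u}(x)=\min_{1\leq i\leq n}\{\lambda c_i(x)-u_i\},\qquad
\eta(\lambda,u)=\int q(x)\,e^{-C_{\lambda,u}(x)}\,d\mu(x).
\]
The first assertion below contains their Theorem~3.1.

\begin{theorem}\label{thm:lfd}
Let $(\lambda^*,u^*)$ be any optimizer of
\begin{equation}\label{eq:dual}
\max_{\lambda\geq0,\ u\in\R^n}\big\{-\lambda r^s+\bar u-\log\eta(\lambda,u)\big\}.
\end{equation}
Then \eqref{eq:primal} has a unique solution $P^*$, and its density is
\[
p^*(x)=q(x)\,e^{L(x)},\qquad L(x):=-C_{\lambda^*,u^*}(x)-\log\eta(\lambda^*,u^*).
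\]
Moreover, $\KL(P^*\|Q)$ equals the value of \eqref{eq:dual}, and
\begin{equation}\label{eq:drift}
\E^P[L]\geq\KL(P^*\|Q)\qquad\text{for all }P\in\calP.
\end{equation}
\end{theorem}

\begin{proof}
Let $Z(\theta)=\E^Q[e^{g_\theta}]\in(0,\infty)$. Since $g_\theta=\lambda r^s-\bar u-C_{\lambda,u}$, the objective in \eqref{eq:dual} is $-\log Z(\theta)$. Thus $\theta^*=(\lambda^*,u^*)$ minimizes $Z$ over $\Theta$. Put $g^*=g_{\theta^*}$ and $Z^*=Z(\theta^*)$, so that $L=g^*-\log Z^*$. \emph{Define} $P^*$ to be the probability distribution with density $qe^L$.

Fix $\theta\in\Theta$ and let $h=g_\theta-g^*$. For $0<t\leq1$, the minimality of $\theta^*$ and the convexity of $\theta\mapsto g_\theta$ give
\[
1\leq\frac{Z\big((1-t)\theta^*+t\theta\big)}{Z^*}\leq\frac{\E^Q[e^{g^*+th}]}{Z^*}=\E^{P^*}[e^{th}].
\]
So the functions $(e^{th}-1)/t$ have nonnegative mean under $P^*$. They decrease to $h$ as $t\downarrow0$, and the one with $t=1$ is integrable because $\E^{P^*}[e^h]=Z(\theta)/Z^*$. By monotone convergence, $h$ is $P^*$-integrable and
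\begin{equation}\label{eq:key}
\E^{P^*}[g_\theta-g^*]\geq0\qquad\text{for all }\theta\in\Theta.
\end{equation}

By homogeneity, the choices $\theta=0$ and $\theta=2\theta^*$ give $\E^{P^*}[g^*]=0$. Hence $\KL(P^*\|Q)=\E^{P^*}[L]=-\log Z^*$, which is the value of \eqref{eq:dual}. Also, \eqref{eq:key} now reads $\E^{P^*}[g_\theta]\geq0$ for all $\theta$, so $P^*\in\calP$ by Lemma~\ref{lem:ball}.

Finally, let $P\in\calP$. Lemma~\ref{lem:ball} gives $\E^P[g^*]\geq0$, which is \eqref{eq:drift}. In particular, $L$ is $P$-integrable, since it is bounded above. If $P\ll Q$, then $\log(dP/dQ)=\log(dP/dP^*)+L$, and therefore
\[
\KL(P\|Q)=\KL(P\|P^*)+\E^P[L]\geq\KL(P\|P^*)+\KL(P^*\|Q).
\]
Otherwise $\KL(P\|Q)=\infty$. Thus $P^*$ is the unique minimizer.
\end{proof}

\begin{remark}[Ties]
If the maximum in \eqref{eq:g} were attained at a single index $Q$-almost surely, one could differentiate $Z$ and read off a transport map from the first-order conditions. The proof above uses only the convexity of $g_\theta$, so ties need no separate treatment. The next example shows that they do occur at the optimum.
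\end{remark}

\begin{example}\label{ex:ties}
Let $\scrX=\R$, $c(x,y)=|x-y|$, $s=1$, and $(\omega_1,\omega_2)=(2,3)$. Let $Q$ be uniform on $[0,1]$, and let $3/2<r<2$. For $x\in[0,1]$,
\[
g_\theta(x)=\lambda\big(x+r-\tfrac52\big)+\tfrac12\,|u_1-u_2+\lambda|.
\]
Every minimizer of $Z$ therefore satisfies $u_2^*-u_1^*=\lambda^*$. At such a point the two indices tie on all of $[0,1]$, and $Z$ is not differentiable. Theorem~\ref{thm:lfd} gives $p^*(x)\propto e^{\lambda^*x}$ on $[0,1]$. Here $\lambda^*>0$ because $\wass_1(Q,\widehat P)=2>r$, so the identity $\E^{P^*}[g^*]=0$ says that $P^*$ has mean $5/2-r$.
\end{example}

\section{Choice of Radius and Existence of Optimizers}\label{sec:radius}

Like the original statement, Theorem~\ref{thm:lfd} is phrased in terms of an optimizer of \eqref{eq:dual}. We now determine when there is one. Let $\rho_i$ be the essential infimum of $c_i$ under $Q$, and define $r_0\geq0$ by $r_0^s=\frac1n\sum_i\rho_i$.

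\begin{lemma}[Threshold for the Radius]\label{lem:radius}
If $r>r_0$, then \eqref{eq:dual} has an optimizer. If $r\leq r_0$ and $Q(c_i=\rho_i)=0$ for all $i$, then $\KL(P\|Q)=\infty$ for all $P\in\calP$, and \eqref{eq:dual} has no optimizer.
\end{lemma}

\begin{proof}
Let $r>r_0$. Adding a constant to all the $u_i$ does not change $g_\theta$, so we may minimize $Z$ over the closed cone $\Theta_0=\{\theta\in\Theta:\bar u=0\}$. For nonzero $\theta\in\Theta_0$, the essential supremum of $g_\theta$ under $Q$ is
\[
\max_i\{u_i+\lambda(r^s-\rho_i)\}>0.
\]
Indeed, if $\lambda>0$ these $n$ numbers have average $\lambda(r^s-r_0^s)>0$, and if $\lambda=0$ they sum to zero without all vanishing. Thus $\varphi(\theta)=\E^Q[g_\theta^+]$ is positive on $\Theta_0\setminus\{0\}$. Both $\varphi$ and $Z$ are continuous by bounded convergence, and $\varphi$ is positively homogeneous. Hence $Z(\theta)\geq\varphi(\theta)\geq\kappa\|\theta\|$ on $\Theta_0$ for some $\kappa>0$, and $Z$ attains its minimum.

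Under the second set of hypotheses, $g_{(1,\rho)}=r^s-r_0^s-\min_i(c_i-\rho_i)$ is negative $Q$-almost surely. By Lemma~\ref{lem:ball}, no $P\ll Q$ lies in $\calP$. By Theorem~\ref{thm:lfd}, there is then no optimizer.
\end{proof}

If every ball around every $\omega_i$ has positive $Q$-probability, then $r_0=0$ and all positive radii are covered. If $c$ comes from a norm on $\R^d$ and $\mu$ is Lebesgue measure, then spheres are $Q$-null. In that case, optimizers exist exactly when \eqref{eq:primal} has a finite value.

\section{Minimax Robust QCD: Multiple Uncertainty Sets}\label{sec:multi}

Now let $\calP$ be a union of $M\geq1$ Wasserstein balls $\calP^{(1)},\ldots,\calP^{(M)}$. Assume that none contains $Q$ and that \eqref{eq:dual} has an optimizer for each. Let $P_m^*$ and $L_m$ be given by Theorem~\ref{thm:lfd} for the $m$-th ball, and set
\[
I^*=\min_m\KL(P_m^*\|Q),\qquad B=\max_m\sup_xL_m(x).
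\]
Then $0<I^*\leq B<\infty$. The distributionally robust CuSum test of \citet{xlv} is
\[
\tau_{\mathrm{DR}}(b)=\inf\Big\{k\geq1:\ \max_m\ \max_{1\leq j\leq k}\ \sum_{\ell=j}^kL_m(X_\ell)\geq b\Big\}.
\]
Their false alarm bound and minimax theorem follow from Theorem~\ref{thm:lfd} by classical arguments, which are written out in the Appendix. Since $L_m$ is bounded above, the overshoot is controlled without any moment assumption.

\begin{lemma}\label{lem:perf}
For every $b>0$,
\[
\E_\infty[\tau_{\mathrm{DR}}(b)]\geq\frac{e^b}{M}
\qquad\text{and}\qquad
\sup_{P\in\calP}\WADD^P(\tau_{\mathrm{DR}}(b))\leq\frac{b+B}{I^*}.
\]
\end{lemma}

\begin{theorem}[{\citealp[Theorem~5.1]{xlv}}]\label{thm:minimax}
Let $b_\gamma=\log(M\gamma)$ with $\gamma>1$. Then $\tau_{\mathrm{DR}}(b_\gamma)\in\cC(\gamma)$ and, as $\gamma\to\infty$,
\[
\sup_{P\in\calP}\WADD^P(\tau_{\mathrm{DR}}(b_\gamma))
\ \sim\ \inf_{\tau\in\cC(\gamma)}\sup_{P\in\calP}\WADD^P(\tau)
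\ \sim\ \frac{\log\gamma}{I^*}.
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We gave a short proof that the LFD in a Wasserstein ball is an exponential tilting of the pre-change distribution. The functions $g_\theta$ describe the ball through their means and the dual program through their exponential moments. As a result, the single inequality \eqref{eq:key} shows that the tilted distribution is feasible and that there is no duality gap. The same functions gave the threshold for the radius and the bounds on drift and overshoot used for the robust CuSum test.

\appendix
\section*{Appendix: Proofs for Section~\ref{sec:multi}}

\begin{proof}[Proof of Lemma~\ref{lem:perf}]
Write $\tau=\tau_{\mathrm{DR}}(b)$. For the first bound we use the Shiryaev-Roberts statistic, as do \citet{xlv}:
\[
R_k=\sum_{m=1}^M\sum_{j=1}^k\ \prod_{\ell=j}^ke^{L_m(X_\ell)}.
\]
Since $\E^Q[e^{L_m}]=1$, the process $R_k-Mk$ is a martingale with mean zero when there is no change. Also $R_k\geq0$, and $R_\tau\geq e^b$ when $\tau$ is finite. Optional stopping at $\tau\wedge N$ gives
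\[
M\,\E_\infty[\tau\wedge N]=\E_\infty[R_{\tau\wedge N}]\geq e^b\,\mathbb P_\infty(\tau\leq N).
\]
If $\tau$ is almost surely finite, let $N\to\infty$. Otherwise $\E_\infty[\tau]=\infty$.

For the second bound, fix $P\in\calP^{(m)}$ and $\nu\geq1$. Let $V_k=\sum_{\ell=\nu}^{\nu+k-1}L_m(X_\ell)$ and $\sigma=\inf\{k\geq1:V_k\geq b\}$. Then $(\tau-\nu+1)^+\leq\sigma$, and $\sigma$ is independent of $\cF_{\nu-1}$. The increments of $V$ are at most $B$, and by \eqref{eq:drift} their mean is at least $I^*$. Wald's identity for the bounded stopping time $\sigma\wedge N$ gives
\[
I^*\,\E_\nu^P[\sigma\wedge N]\leq\E_\nu^P[V_{\sigma\wedge N}]\leq b+B.
\]
Letting $N\to\infty$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
By Lemma~\ref{lem:perf}, the test lies in $\cC(\gamma)$ and its worst-case delay is at most $(\log\gamma+\log M+B)/I^*$. The lower bound of \citet[Theorem~3]{lorden} states that, for any fixed $P$ with $0<\KL(P\|Q)<\infty$,
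\[
\inf_{\tau\in\cC(\gamma)}\WADD^P(\tau)\geq\frac{\log\gamma}{\KL(P\|Q)}\,(1+o(1))\qquad\text{as }\gamma\to\infty.
\]
Apply it to an LFD $P_m^*$ with $\KL(P_m^*\|Q)=I^*$. This distribution belongs to $\calP$ by Theorem~\ref{thm:lfd}, so the upper and lower bounds match.
\end{proof}

\end{document}
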